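# A Sharp Cubic Law for the Optimal Coherent Guaranteed Cost of Uncertain Linear Quantum Systems with Many Modes and Few Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the coherent guaranteed cost designs of Xiang, Petersen and Dong can be improved for linear quantum systems with $n$ modes and a fixed number $m$ of vacuum fields. The uncertainty is an arbitrary constant quadratic Hamiltonian whose matrix has norm at most $2/\gamma$. The controller is a constant quadratic Hamiltonian on the plant modes, penalized with weight $\rho$. For uniformly bounded plant data, we prove that every controller has worst-case cost at least $(16/3-o(1))\rho n^3/(\gamma^2m^2)$ as $n\to\infty$. An explicit frequency comb attains this constant under a uniform rank and damping condition, which allows passive and active couplings. A lower bound for every finite $n$ and $m$ is also given when the uncertainty radius exceeds the norm of the nominal drift.

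## I. INTRODUCTION

Quantum devices often contain many more oscillator modes than fields through which excitations can escape. Stability then depends on the Hamiltonian that connects the modes, and this Hamiltonian is never known exactly. Sufficient conditions for robust stability are provided by the quantum small gain theorem [1] and the quantum Popov criterion [2].

Xiang, Petersen and Dong [3] turned these criteria into design methods; see also [4]. They add a controller Hamiltonian with matrix $K$ and bound a cost with weight $R+\rho K^2$ by linear matrix inequalities (LMIs). Their Lyapunov matrix is a multiple of the identity, which makes the LMIs infeasible when there are fewer fields than modes. It is natural to ask what cost could be guaranteed if all conservatism were removed.

Several earlier results bear on this question. Dark modes, which are invisible to the fields, obstruct stability [5], and nearly degenerate modes are hard to cool through one channel [6]. The closest lower bound known to us is in [7], which bounds the occupations of two mechanical modes sharing an optical mode in terms of their frequency separation. The paper [8] studies the Gaussian states that a Hamiltonian can stabilize, without uncertainty or a control penalty. The paper [9] gives sharp broadband reflection limits for passive multiresonator systems. The idea of sharing damping between modes by fast, distinct rotations appears in [10]. None of these works determines the cost of robustness against Hamiltonian perturbations.

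We consider perturbations acting on all modes, as in the example of [3]. For fixed $m,\gamma,\rho$, under the boundedness and coupling assumptions of Section II, we show that the optimal guaranteed cost is

$$\mathcal J^*=\Big(\frac{16}{3}+o(1)\Big)\frac{\rho\,n^3}{\gamma^2m^2}.\tag{1}$$

The leading term is independent of the nominal Hamiltonian, the damping strength and $R$. The lower bound concerns the actual worst-case cost, so it applies to every design method for this controller class. It allows squeezing and indefinite controllers of any norm.

The mechanism is that a perturbation of norm close to $2/\gamma$ can round all frequencies to a grid of spacing close to $4/\gamma$. The fields can damp only $m$ modes at each grid point. The controller must therefore spread the frequencies over a band of width about $4n/(\gamma m)$.

Section II formulates the problem. Section III constructs the unfavorable perturbations, and Section IV derives the lower bounds. Section V gives the matching controller. An example and conclusions follow in Sections VI and VII.

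## II. QUANTUM SYSTEMS

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The symbol $^\#$ denotes the entrywise conjugate or adjoint, and $t_+=\max(t,0)$. Eigenvalues are counted with algebraic multiplicity. A matrix is *doubled-up* if it has the form $\begin{bmatrix}Q_1&Q_2\\Q_2^\#&Q_1^\#\end{bmatrix}$. Let $J=\operatorname{diag}(I,-I)$, with size determined by the context.

Let $a$ be a vector of $n$ annihilation operators and let $x=\begin{bmatrix}a\\a^\#\end{bmatrix}$. The system is driven by $m$ vacuum fields and has parameters

$$S=I,\qquad L=N_1a+N_2a^\#,\qquad H=\tfrac12x^\dagger(M+\Delta+K)x.$$

The nominal matrix $M$, the perturbation $\Delta$ and the controller $K$ are constant, Hermitian and doubled-up. A perturbation is *admissible* if

$$\|\Delta\|\le r:=2/\gamma .$$

This is the class $\mathcal W_3$ of [3] with $E=I$. The cost is

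$$\limsup_{T\to\infty}\frac1T\int_0^T\langle x^\dagger(R+\rho K^2)x\rangle\,dt,$$

where $\rho>0$ and $R>0$ is doubled-up.

Let $N$ be the doubled-up matrix with blocks $N_1,N_2$, and put

$$\Gamma=N^\dagger JN,\quad F=-iJM-\tfrac12J\Gamma,\quad A_\Delta=F-iJ(K+\Delta),\quad B=JN^\dagger .$$

The upper left block of $\Gamma$ is $\Gamma_1=N_1^\dagger N_1-N_2^TN_2^\#$, and $\operatorname{Tr}A_\Delta=-\operatorname{Tr}\Gamma_1$. If $A=A_\Delta$ is Hurwitz, define $X=X_\Delta$ by the first of the equations

$$AX+XA^\dagger+BB^\dagger=0,\qquad AJ+JA^\dagger+BJB^\dagger=0.\tag{2}$$

The second is an identity. With $G(z)=(zI-A)^{-1}B$, these equations give

$$X=\frac1{2\pi}\int_{\mathbb R} G(i\omega)G(i\omega)^\dagger d\omega,\qquad J=\frac1{2\pi}\int_{\mathbb R} G(i\omega)JG(i\omega)^\dagger d\omega.\tag{3}$$

**Lemma 1.** *If $A$ is Hurwitz, then $X\ge\pm J$ and $X>0$. For every initial state with finite second moments, the cost is $\frac12\operatorname{Tr}((R+\rho K^2)X)$.*

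*Proof:* The inequalities $X\ge\pm J$ follow from (3). If $v^\dagger Xv=0$, they imply $(X\pm J)v=0$, so $v=0$.

Let $Q=R+\rho K^2$ and $A^\dagger P+PA=-Q$. By [3, Lemma 2], the generator maps $x^\dagger Px$ to $-x^\dagger Qx+\frac12\operatorname{Tr}(PB(I+J)B^\dagger)$. Second moments stay bounded, so the cost equals the constant term. By (2), this is $\frac12\operatorname{Tr}(Q(X+J))$, and $\operatorname{Tr}(QJ)=0$. ∎

If $A_\Delta$ is not Hurwitz, the mean of some coherent state does not decay, and no cost bound holds for all initial states. We therefore define

$$\mathcal J(K)=\sup_{\|\Delta\|\le r}\tfrac12\operatorname{Tr}\big((R+\rho K^2)X_\Delta\big),\qquad \mathcal J^*=\inf_K\mathcal J(K),$$

with $\mathcal J(K)=\infty$ unless $A_\Delta$ is Hurwitz for every admissible $\Delta$. Every valid guaranteed cost bound is at least $\mathcal J^*$.

The asymptotic results use a constant $b\ge1$ that is independent of $n$.

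**Assumption 1.** $\|M\|,\|N\|,\|R\|,\|R^{-1}\|\le b$.

**Assumption 2.** $\operatorname{Tr}\Gamma_1\ge1/b$ and $N_1\Pi N_1^\dagger\ge I/b$, where $\Pi$ is the orthogonal projection onto $\ker N_2^\#$.

Assumption 2 is used only for the upper bound. Positivity of $\operatorname{Tr}\Gamma_1$ is necessary for stability. The matrix $N_1\Pi N_1^\dagger$ is positive definite whenever the $2m$ rows of $N_1$ and $N_2^\#$ are independent. For a passive coupling, $N_2=0$, the assumption reduces to $N_1N_1^\dagger\ge I/b$.

Constants hidden in $O(\cdot)$ and $\lesssim$ depend only on $m,\gamma,\rho,b$ and the auxiliary parameters $s,\delta$ introduced below.

**Remark 1.** The Popov class $\mathcal W_4$ of [3], given by $0\le\Delta\le(4/\gamma)I$, is the ball of radius $r$ about $rI$. Our results apply to it after replacing $M$ by $M+rI$. In particular, (1) is unchanged.

We also use quadrature coordinates, obtained from the unitary matrix $2^{-1/2}\begin{bmatrix}I&I\\-iI&iI\end{bmatrix}$. Doubled-up matrices then become real, and $-iJ$ becomes $\Omega=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$. We keep the same names for the transformed matrices. If $C_1,C_2$ are the two block rows of the real matrix $N$, then

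$$F=\Omega(M+Y),\qquad Y=\tfrac12N^T\Omega N=\tfrac12(C_1^TC_2-C_2^TC_1),\qquad B=i\Omega N^T.\tag{4}$$

## III. PERTURBATIONS OF THE HAMILTONIAN

Let $\mathfrak h=\{\Omega D:D=D^T\in\mathbb R^{2n\times2n}\}$ be the space of real Hamiltonian matrices. It is closed under transposes, commutators and odd powers. Spectra of its elements are symmetric about both axes. We count zero as an imaginary number.

Merging imaginary eigenvalues and then moving them off the axis is a known strategy in Hamiltonian perturbation theory; see [11]. Here we need to do this to all eigenvalues at once, with a sharp bound on the operator norm. We use Weyl's inequality $\sum_j|\lambda_j(Q)|\le\|Q\|_1$.

### A. Rounding the Frequencies

**Lemma 2.** *Let $Z\in\mathfrak h$ have distinct eigenvalues $\lambda_j$, and let $0<s<s'$. If $\lambda_j$ is imaginary, let $\mu_j$ be the nearest point of $2is\mathbb Z$, with ties broken toward zero. Otherwise let $\mu_j=\lambda_j$. Then some $Z'\in\mathfrak h$ with $\|Z'-Z\|\le s'$ has eigenvalues $\mu_1,\dots,\mu_{2n}$.*

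*Proof:* Put $\lambda_j(t)=(1-t)\lambda_j+t\mu_j$. Rounding is monotone along the imaginary axis, so these numbers are distinct for $t<1$.

Consider the set of $t\in[0,1]$ for which some $Z_t\in\mathfrak h$ has eigenvalues $\lambda_j(t)$ and satisfies $\|Z_t-Z\|\le s't$. It contains $0$ and is closed by compactness. Suppose its largest element is $t<1$.

Let $p$ be the polynomial of degree less than $2n$ with $p(\lambda_j(t))=\mu_j-\lambda_j$. By uniqueness and the symmetry of the data, $p$ is real and odd. Hence $\Phi=p(Z_t)$ lies in $\mathfrak h$ and has spectral radius at most $s$. We claim that

$$\min_{V\in\mathfrak h}\|\Phi+[V,Z_t]\|\le s.\tag{5}$$

The pairing $\operatorname{Tr}(QV)$ is nondegenerate on $\mathfrak h$. For $Q\in\mathfrak h$, the matrix $Q\Omega$ is symmetric, so the functional $\Omega D\mapsto\operatorname{Tr}(Q\Omega D)$ has norm $\|Q\|_1$. It annihilates all $[V,Z_t]$ exactly when $[Z_t,Q]=0$. By duality, the left side of (5) therefore equals

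$$\max\{\operatorname{Tr}(Q\Phi):Q\in\mathfrak h,\ \|Q\|_1\le1,\ [Z_t,Q]=0\}.$$

Such a $Q$ is diagonal in the eigenbasis of $Z_t$. Thus $\operatorname{Tr}(Q\Phi)\le s\sum_j|\lambda_j(Q)|\le s$, which proves (5).

For a minimizing $V$, the matrix $e^{\epsilon V}(Z_t+\epsilon\Phi)e^{-\epsilon V}\in\mathfrak h$ has eigenvalues $\lambda_j(t+\epsilon)$. Its derivative at $\epsilon=0$ is $\Phi+[V,Z_t]$. For small $\epsilon>0$ it is therefore within $s'\epsilon$ of $Z_t$, contradicting the maximality of $t$. ∎

### B. Moving Eigenvalues off the Axis

The next proof uses the classical construction of neutral invariant subspaces from halves of Jordan chains; see [12].

**Lemma 3.** *Let $Z\in\mathfrak h$, and let $g$ be the sum of the geometric multiplicities of its distinct imaginary eigenvalues. For each $\delta>0$, some matrix in $\mathfrak h$ within distance $\delta$ of $Z$ has at least $n-g/2$ eigenvalues with real part at least $\delta$.*

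*Proof:* Let $\mathcal N$ be the sum of the generalized eigenspaces for $\operatorname{Re}\lambda>0$ and of all the spaces

$$\ker(Z-\lambda I)^j\cap\operatorname{ran}(Z-\lambda I)^j,\qquad \lambda\in i\mathbb R,\quad j\ge1.$$

An imaginary Jordan block of size $d$ contributes $\lfloor d/2\rfloor$ dimensions. Hence $\dim\mathcal N\ge n-g/2$. The space is invariant under $Z$ and under complex conjugation.

The form $u^\dagger\Omega v$ vanishes on $\mathcal N$. Indeed, $Z$ is skew-adjoint for this form, so generalized eigenspaces for $\lambda$ and $\mu$ are orthogonal unless $\bar\lambda+\mu=0$. For imaginary $\lambda$, the matrix $Z-\lambda I$ is also skew-adjoint. Thus $\ker(Z-\lambda I)^j$ is orthogonal to $\operatorname{ran}(Z-\lambda I)^l$ whenever $l\ge j$.

The orthogonal projection $P$ onto $\mathcal N$ is therefore real and satisfies $P\Omega P=0$. The matrix $\Phi=P-\Omega P\Omega^T$ lies in $\mathfrak h$, has norm at most one, and is the identity on $\mathcal N$. Take $Z+\delta\Phi$. ∎

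### C. Counting the Frequencies

**Lemma 4.** *Let $Z\in\mathfrak h$, $s,\delta>0$ and $s+\delta<r_0$. Suppose that every matrix in $\mathfrak h$ within distance $r_0$ of $Z$ has*

- *at most $q$ eigenvalues with real part at least $\delta$;*
- *imaginary eigenspaces of dimension at most $m$, and a kernel of dimension at most $m_0$.*

*Then, for each integer $j\ge0$, at most $m_0+2jm+2q$ eigenvalues of $Z$ satisfy $|\operatorname{Im}\lambda|<(2j+1)s$.*

*Proof:* An arbitrarily small perturbation in $\mathfrak h$ makes the eigenvalues distinct without reducing the number in this open strip. Let $p$ be the resulting number. Apply Lemma 2 with $s'$ close to $s$, and then Lemma 3. The total perturbation can be kept below $r_0$.

After rounding, the imaginary eigenvalues that came from the strip lie in $\{0,\pm2is,\dots,\pm2ijs\}$. Hence the quantity $g$ in Lemma 3 satisfies $g\le m_0+2jm+(2n-p)$. Combining this with $q\ge n-g/2$ proves the result. ∎

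## IV. PERFORMANCE ANALYSIS

### A. A Lower Bound for Many Modes

**Theorem 1.** *Fix $m,\gamma,\rho,b$. Uniformly over systems satisfying Assumption 1,*

$$\mathcal J^*\ge\Big(\frac{16}3-o(1)\Big)\frac{\rho n^3}{\gamma^2m^2}\qquad\text{as } n\to\infty.$$

It suffices to consider controllers with

$$\mathcal J(K)\le\frac{4\rho r^2n^3}{3m^2}.\tag{6}$$

In quadrature coordinates, put $C=-i\begin{bmatrix}0\\C_1\end{bmatrix}$. Then $\operatorname{rank}C\le m$ and $\|C\|\le b$. By (4),

$$Z_\Delta:=A_\Delta+BC=\Omega\big(M+K+\Delta+\tfrac12(C_1^TC_2+C_2^TC_1)\big)\in\mathfrak h .$$

As $\Delta$ ranges over admissible perturbations, $Z_\Delta$ fills the ball of radius $r$ about $Z_0$ in $\mathfrak h$. Two lemmas connect this ball to the cost. The first applies Jensen's formula to a perturbation determinant, a standard method for counting eigenvalues; see [13].

**Lemma 5.** *Suppose Assumption 1 and (6) hold, and fix $\delta>0$. For every admissible $\Delta$, all eigenvalues of $Z_\Delta$ satisfy $|\operatorname{Re}\lambda|=O(n^{3/4})$, and only $O(n^{9/10})$ of them satisfy $\operatorname{Re}\lambda\ge\delta$. Also, $\|A_\Delta B\|_F=O(n^{3/2})$.*

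*Proof:* Write $A=A_\Delta$, $X=X_\Delta$ and $\tilde B=X^{-1/2}B$. By (2),

$$X^{-1/2}AX^{1/2}=\Theta-\tfrac12\tilde B\tilde B^\dagger,\qquad \Theta^\dagger=-\Theta .$$

Taking the real part of the trace gives $\|\tilde B\|_F^2=2\operatorname{Tr}\Gamma_1=O(1)$. By (6) and Assumption 1,

$$\|AX^{1/2}\|_F\le\|KX^{1/2}\|_F+(\|F\|+r)\|X^{1/2}\|_F=O(n^{3/2}).$$

These two estimates prove the assertion about $AB=AX^{1/2}\tilde B$.

For $\operatorname{Re}z>0$,

$$G(z)=X^{1/2}(zI-\Theta)^{-1}\tilde B\,\big(I+\tfrac12\tilde B^\dagger(zI-\Theta)^{-1}\tilde B\big)^{-1}.$$

The last factor is a contraction, because $(zI-\Theta)^{-1}$ has positive Hermitian part. Choose an orthonormal basis with $\Theta v_j=i\theta_jv_j$, and put $p_j=|AX^{1/2}v_j|\,|\tilde B^\dagger v_j|$. By Cauchy–Schwarz, $\sum_jp_j=O(n^{3/2})$. Since $zG=B+AG$,

$$\|G(z)\|\le\frac{b+\psi(z)}{|z|},\qquad \psi(z)=\sum_j\frac{p_j}{|z-i\theta_j|}.\tag{7}$$

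The eigenvalues of $Z_\Delta$ in the open right half-plane are the zeros there of

$$D(z)=\frac{\det(zI-Z_\Delta)}{\det(zI-A)}=\det(I_{2m}-CG(z)).$$

At a zero, $\|CG(z)\|\ge1$, so (7) gives

$$|z|\lesssim1+n^{3/2}/\operatorname{Re}z.\tag{8}$$

Thus $\operatorname{Re}z=O(n^{3/4})$. Symmetry gives the same bound in the left half-plane.

Let $q$ be the number of zeros with real part at least $\delta$. Put $f(z)=D(z+\delta/2)$ and $t=n^2$. The function $f$ is rational and bounded in the right half-plane. Jensen's inequality gives

$$\sum_\zeta\log\left|\frac{t+\bar\zeta}{t-\zeta}\right|\le\frac1\pi\int_{\mathbb R}\frac{t\log^+|f(i\omega)|}{t^2+\omega^2}\,d\omega-\log|f(t)|,\tag{9}$$

where the sum runs over the zeros of $f$ with positive real part. All its terms are nonnegative.

By (8), for large $n$, each of the $q$ zeros yields a $\zeta$ with $\operatorname{Re}\zeta\ge\delta/2$ and $|\zeta|\le t$. Its term is at least $\frac12\log(1+\delta/(2t))$. By (7), $\log|f(t)|=O(1/t)$. For $z=\delta/2+i\omega$,

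$$\log^+|D(z)|\le2m\log(1+\|CG(z)\|)\lesssim|z|^{-1}+(\psi(z)/|z|)^{3/5}.$$

Multiplying (9) by $t$ and applying Cauchy–Schwarz, we obtain

$$q\lesssim\log n+\Big(\int_{\mathbb R}\psi(z)^{6/5}d\omega\Big)^{1/2}\Big(\int_{\mathbb R}|z|^{-6/5}d\omega\Big)^{1/2}.$$

The last integral is finite. By Minkowski's inequality, the $L^{6/5}$ norm of $\psi$ on this line is $O(\sum_jp_j)=O(n^{3/2})$. Hence $q=O(n^{9/10})$. ∎

**Lemma 6.** *Suppose Assumption 1 and (6) hold. If $\beta_1,\dots,\beta_{2n}$ are the imaginary parts of the eigenvalues of $Z_0$, then*

$$\sum_l\beta_l^2\le\operatorname{Tr}(KX_0K)+O(n^{5/2}).$$

*Proof:* Let $A=A_0$ have eigenvalues $-\alpha_j+i\omega_j$. Then $0<\alpha_j\le\operatorname{Tr}\Gamma_1=O(1)$. Lemma 5 gives $\sum_l\beta_l^2=-\operatorname{Tr}Z_0^2+O(n^{5/2})$ and

$$\operatorname{Tr}Z_0^2-\operatorname{Tr}A^2=2\operatorname{Tr}(CAB)+\operatorname{Tr}((CB)^2)=O(n^{3/2}).$$

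Since $-\operatorname{Tr}A^2\le\sum_j\omega_j^2$, it remains to bound this last sum.

Write $G=G(i\omega)$. The second equation in (2) implies

$$\|G\|_F^2\ge\operatorname{Tr}(JGJG^\dagger)=2\operatorname{Re}\operatorname{Tr}(i\omega I-A)^{-1}=\sum_j\frac{2\alpha_j}{\alpha_j^2+(\omega-\omega_j)^2}.\tag{10}$$

The identity $(i\omega I-F)G=B-iJKG$ gives

$$(|\omega|-\|F\|)_+\|G\|_F\le\|KG\|_F+\|B\|_F.\tag{11}$$

Let $\mathcal U$ be the union of the intervals $|\omega-\omega_j|\le\sqrt n$. Its measure is at most $4n^{3/2}$. Over the $j$th interval, the $j$th term of (10) has integral $2\pi(1-O(n^{-1/2}))$. Taking norms in $L^2(\mathcal U,d\omega/2\pi)$ in (11) and using (3), we find

$$\big(1-O(n^{-1/2})\big)\Big(\sum_j(|\omega_j|-\sqrt n-\|F\|)_+^2\Big)^{1/2}\le\sqrt{\operatorname{Tr}(KX_0K)}+O(n^{3/4}).$$

Since $\operatorname{Tr}(KX_0K)=O(n^3)$, it follows that $(\sum_j\omega_j^2)^{1/2}\le\sqrt{\operatorname{Tr}(KX_0K)}+O(n)$. Squaring completes the proof. ∎

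*Proof of Theorem 1:* Let $K$ satisfy (6). Fix $0<s<r$ and put $\delta=(r-s)/2$.

Every imaginary eigenspace of $Z_\Delta$ has dimension at most $m$. Otherwise it would contain a nonzero vector in $\ker C$, and the Hurwitz matrix $A_\Delta$ would have an imaginary eigenvalue. By Lemma 5, we may apply Lemma 4 to $Z_0$ with $r_0=r$, $m_0=m$ and $q=O(n^{9/10})$.

Order the $\beta_l$ by increasing modulus. Lemma 4 gives $|\beta_l|\ge(2j+1)s$ whenever $l>(2j+1)m+2q$. Therefore $|\beta_l|\ge s(l-2q-2m)_+/m$, and

$$\sum_l\beta_l^2\ge\frac{s^2}{3m^2}(2n-2q-2m)_+^3 .$$

By Lemma 6,

$$\mathcal J(K)\ge\frac\rho2\operatorname{Tr}(KX_0K)\ge\frac{4\rho s^2n^3}{3m^2}-O(n^{29/10}).$$

Let $n\to\infty$ and then $s\uparrow r=2/\gamma$. ∎

### B. A Lower Bound in Every Dimension

When the uncertainty dominates the nominal drift, the same counting argument gives an explicit bound. Neither assumption is needed.

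**Theorem 2.** *For every system of Section II,*

$$\mathcal J^*\ge\rho\Big(\frac2\gamma-\|F\|\Big)_+^2\Big(\frac{4n^3}{3m^2}-\frac n3\Big).$$

We use Krein's extension theorem [14]. Let $T$ map a subspace of $\mathbb R^{2n}$ linearly into $\mathbb R^{2n}$, with $u^TTv=v^TTu$ on that subspace. Then $T$ extends to a symmetric matrix of the same norm. This real version follows from the Hermitian one by taking entrywise real parts.

*Proof:* Suppose $r_0=r-\|F\|>0$ and $\mathcal J(K)<\infty$. For $0\le\tau\le1$ and $\|\Delta\|\le r_0$, put

$$A(\tau,\Delta)=\tau F+\Omega(K+\Delta).$$

We claim that no $v\ne0$ and real $\omega$ satisfy

$$A(\tau,\Delta)v=i\omega v,\qquad v^\dagger Yv=0.\tag{12}$$

Otherwise the skew-symmetric form $Y$ vanishes on the real span of $\operatorname{Re}v$ and $\operatorname{Im}v$. The restriction of $M+Y$ to this span then has a symmetric extension $D$ with $\|D\|\le\|F\|$. Since $\Omega Dv=Fv$, the admissible perturbation $\Delta'=\Delta-(1-\tau)D$ gives $A_{\Delta'}v=i\omega v$, a contradiction.

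The first equation in (12) reads $(\tau M+\tau Y+K+\Delta+i\omega\Omega)v=0$. For $\tau>0$, multiplying by $v^\dagger$ and taking imaginary parts yields the second. Hence no eigenvalue reaches the imaginary axis while $0<\tau\le1$. By continuity from $\tau=1$, the matrix $\Omega(K+\Delta)$ has no eigenvalue with positive real part.

At $\tau=0$, the claim shows that the Hermitian form $iY$ is definite on each imaginary eigenspace. By (4), $iY$ has at most $m$ eigenvalues of each sign, so these eigenspaces have dimension at most $m$. The kernel is trivial, because every real vector satisfies $v^\dagger Yv=0$.

Lemma 4 now applies to $\Omega K$ with $q=m_0=0$ and any $s<r_0$. Its eigenvalues $i\beta_l$, ordered by modulus, therefore satisfy $|\beta_l|\ge(2j+1)r_0$ for $l>2jm$. From $KX_0K\ge\pm KJK$ and Weyl's inequality,

$$\operatorname{Tr}(KX_0K)\ge\|KJK\|_1=\|(JK)^2\|_1\ge\sum_l\beta_l^2\ge2r_0^2\sum_{k=1}^n(2\lceil k/m\rceil-1)^2.$$

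The last sum equals $4n^3/(3m^2)-n/3$ when $m$ divides $n$. Between consecutive multiples of $m$ it is linear in $n$, so it lies above this convex function. ∎

## V. COHERENT GUARANTEED COST CONTROLLER DESIGN

### A. A Frequency Comb Controller

Let Assumptions 1 and 2 hold, and fix $s>r$. The controller assigns one comb of equally spaced frequencies to each field. At most $2m$ further modes absorb the active part of the coupling.

Put $\mathcal V=\operatorname{ran}N_1^\dagger+\operatorname{ran}N_2^T\subset\mathbb C^n$ and $d=\dim\mathcal V$, so that $m\le d\le2m$. Choose an orthonormal basis $f_1,\dots,f_m$ of $\operatorname{ran}(\Pi N_1^\dagger)\subset\mathcal V$. For large $n$, choose orthonormal vectors $g_1,\dots,g_m\in\mathcal V^\perp$ and set

$$c_\alpha=\sqrt\eta\,f_\alpha+\sqrt{1-\eta}\,g_\alpha,\qquad \eta=1/(2mb^3).$$

Let $\mathcal S$ be the orthogonal complement of the $c_\alpha$ in $\mathcal V\oplus\operatorname{span}\{g_\alpha\}$. Then $\dim\mathcal S=d$, and $\mathcal S^\perp$ is the orthogonal sum of $\operatorname{span}\{c_\alpha\}$ and a subspace of $\mathcal V^\perp$. Assumption 2 gives

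$$N_2^\#u=0,\qquad |N_1u|^2\ge\frac\eta b\sum_\alpha|c_\alpha^\dagger u|^2\qquad(u\in\mathcal S^\perp).\tag{13}$$

The compression of $\Gamma_1$ to $\mathcal S$ has trace at least $1/b-\eta mb^2=1/(2b)$. The discrete Fourier transform of an orthonormal eigenbasis gives an orthonormal basis $h_1,\dots,h_d$ of $\mathcal S$ with equal diagonal entries. Thus

$$h_l^\dagger\Gamma_1h_l\ge1/(4mb).\tag{14}$$

Write $n-d=k_1+\dots+k_m$ with integers $1\le k_\alpha\le n/m$. Choose an orthonormal basis $e_{\alpha j}$, $1\le j\le k_\alpha$, of $\mathcal S^\perp$ such that $\sum_je_{\alpha j}=\sqrt{k_\alpha}\,c_\alpha$. With $w=n^{3/4}$ and $W=w+2sn/m$, define

$$\Lambda e_{\alpha j}=(w+2sj)e_{\alpha j},\qquad \Lambda h_l=(2l+1)Wh_l,$$

$$K_0=\operatorname{diag}(\Lambda,\Lambda^\#),\qquad K=K_0-M.\tag{15}$$

### B. Performance of the Controller

**Theorem 3.** *Fix $m,\gamma,\rho,b$ and $s>2/\gamma$. Under Assumptions 1 and 2, for all sufficiently large $n$, the controller (15) stabilizes the system for every admissible perturbation, and*

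$$\mathcal J(K)\le\frac{4\rho s^2n^3}{3m^2}+O(n^{11/4}).$$

*Consequently, (1) holds uniformly over systems satisfying both assumptions.*

The spacing $2s$ is justified by the following lemma.

**Lemma 7.** *For $u\in\mathcal S^\perp$ and real $\omega$,*

$$s|u|\le|(\Lambda-\omega I)u|+O(\sqrt n)\,|N_1u|.$$

*Proof:* Write $u=\sum u_{\alpha j}e_{\alpha j}$. Put $\sigma=(\omega-w)/(2s)$ and $\phi_\alpha(t)=\sum_ju_{\alpha j}e^{i(j-\sigma)t}$. In $L^2([0,2\pi],dt/2\pi)$,

$$\sum_\alpha\|\phi_\alpha\|^2=|u|^2,\qquad 4s^2\sum_\alpha\|\phi_\alpha'\|^2=|(\Lambda-\omega I)u|^2.$$

Both endpoint values of $\phi_\alpha$ have modulus $p_\alpha=\sqrt{k_\alpha}\,|c_\alpha^\dagger u|$. Their affine interpolant $\ell$ satisfies $|\ell|\le p_\alpha$ and $|\ell'|\le p_\alpha/\pi$.

Wirtinger's inequality states that $\|\phi\|\le2\|\phi'\|$ when $\phi(0)=\phi(2\pi)=0$. Applied to $\phi_\alpha-\ell$, it gives $\|\phi_\alpha\|\le2\|\phi_\alpha'\|+2p_\alpha$. Take the Euclidean norm over $\alpha$ and use (13). ∎

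*Proof of Theorem 3:* We work in doubled-up coordinates, with subscripts $1,2$ denoting blocks. By conjugation symmetry, it is enough to study $G(-i\omega)$ for $\omega\ge0$. The equation $(-i\omega I-A_\Delta)y=B\xi$ is equivalent to

$$(K_0-\omega J)y=-\Delta y+iN^\dagger(\tfrac12JNy-\xi).\tag{16}$$

Multiplying by $y^\dagger$ and taking imaginary parts gives

$$y^\dagger\Gamma y=|(Ny)_1|^2-|(Ny)_2|^2=2\operatorname{Re}\big((Ny)^\dagger\xi\big).\tag{17}$$

*Step 1: frequencies $0\le\omega\le2W$.* Decompose $y=(u,0)+y'$, where $u\in\mathcal S^\perp$ and $y'\in\mathcal S\oplus\mathbb C^n$. Both subspaces are invariant under $K_0-\omega J$, whose eigenvalues on the second are at least $w$. By (16) and (13),

$$|y'|\lesssim\frac{|y|+|\xi|}{w},\qquad |(Ny)_2|+|(Ny)_1-N_1u|\lesssim|y'|.\tag{18}$$

Suppose $\xi_1=0$, and project the upper block of (16) onto $\mathcal S^\perp$. This projection annihilates $\operatorname{ran}N_2^T$, so

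$$|(\Lambda-\omega I)u|\le r|y|+\tfrac b2|(Ny)_1|.$$

Since $s>r$, Lemma 7 and (18) imply

$$|y|\lesssim\sqrt n\,\big(|(Ny)_1|+|y'|\big)\qquad\text{if }\xi_1=0.\tag{19}$$

*Step 2: frequencies $\omega\ge2W$.* Choose $l$ to minimize $|\omega-(2l+1)W|$, and call the minimum $\chi(\omega)$. Let $y''$ be the component of $y$ orthogonal to $(h_l,0)$. All other eigenvalues of $K_0-\omega J$ have modulus at least $W$, so $|y''|\lesssim(|y|+|\xi|)/W$. By (14),

$$y^\dagger\Gamma y\ge|y|^2/(4mb)-O(|y|\,|y''|).$$

Together with (17), this gives $|y|\lesssim|\xi|$ for large $n$. Equation (16) also gives $\chi(\omega)|y|\lesssim|y|+|\xi|$. Hence

$$|y|\lesssim|\xi|/(1+\chi(\omega)).\tag{20}$$

*Step 3: robust stability.* Let $\xi=0$. In Step 1, (17)–(19) give $|y|\lesssim n^{-1/4}|y|$, so $y=0$ for large $n$. In Step 2, (20) gives $y=0$. Thus no admissible $A_\Delta$ has an imaginary eigenvalue.

The same argument applies to $-iJ(K_0+\Delta)-\frac\tau2J\Gamma$ for every $0<\tau\le1$. Indeed, with $\xi=0$ we still have $y^\dagger\Gamma y=0$, and all the upper bounds used for the right side of (16) remain valid.

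This family is connected, so it suffices to find one Hurwitz member. Take $\Delta=0$ and $\tau$ small. To first order, each eigenvalue $-i\nu$, $\nu>0$, of the skew-Hermitian matrix $-iJK_0$ moves by $-\tau/2$ times the eigenvalues of $\Gamma_1$ compressed to $\ker(\Lambda-\nu I)$. These are positive, by (14) on $\mathcal S$ and by (13) and Lemma 7 on $\mathcal S^\perp$. The remaining eigenvalues are the complex conjugates. Hence the whole family is Hurwitz.

*Step 4: the stationary excitation.* Write $G=G(-i\omega)$ and $T=I-JNG$. Equation (17) says that $T^\dagger JT=J$, and therefore also $TJT^\dagger=J$. Comparing the traces of the upper left blocks gives $\|T_{12}\|_F=\|T_{21}\|_F$.

For $0\le\omega\le2W$, applying (18) to the columns of $G$ gives

$$\|G_{21}\|_F+\|T_{21}\|_F\lesssim(\|G\|_F+1)/w.$$

For inputs with $\xi_1=0$, we have $(Ny)_1=-T_{12}\xi_2$. Thus (18) and (19) give

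$$\|G_{12}\|_F\lesssim n^{-1/4}(\|G\|_F+1).$$

By (20), the integral of $\|G\|_F^2$ over $\omega\ge2W$ is $O(1)$. It follows from (3) that

$$\operatorname{Tr}X_\Delta-2n=\frac2\pi\int_0^\infty\big(\|G_{12}\|_F^2+\|G_{21}\|_F^2\big)d\omega\lesssim n^{-1/2}(\operatorname{Tr}X_\Delta+n).$$

Hence $\operatorname{Tr}X_\Delta=2n+O(\sqrt n)$, uniformly in $\Delta$.

*Step 5: the cost.* In a common orthonormal eigenbasis of $K_0$ and $J$, every diagonal entry of $X_\Delta$ is at least one, by Lemma 1. Since $\|K_0\|=O(n)$,

$$\operatorname{Tr}(K_0^2X_\Delta)\le\operatorname{Tr}K_0^2+\|K_0\|^2(\operatorname{Tr}X_\Delta-2n)\le\frac{8s^2n^3}{3m^2}+O(n^{11/4}).$$

Finally, $\|KX_\Delta^{1/2}\|_F\le\|K_0X_\Delta^{1/2}\|_F+O(\sqrt n)$ and $\operatorname{Tr}(RX_\Delta)=O(n)$. This proves the cost bound. Letting $n\to\infty$ and then $s\downarrow r$, and using Theorem 1, proves (1). ∎

## VI. ILLUSTRATIVE EXAMPLE

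Take $n$ copies of the nominal parametric amplifier Hamiltonian in [3], with only the first mode connected to a field:

$$M=\begin{bmatrix}-I&0.5iI\\-0.5iI&-I\end{bmatrix},\qquad L=\sqrt\kappa\,a_1,\qquad R=I.$$

For fixed $\kappa>0$, both assumptions hold with $m=1$.

The design LMIs in Theorems 3 and 4 of [3] both require $A_0+A_0^\dagger<0$. The upper left block of this matrix is $-\Gamma_1$, whatever the controller. Since $\Gamma_1\le N_1^\dagger N_1$, neither LMI is feasible when $m<n$. In this example they therefore fail for every $n\ge2$.

Without uncertainty, the system is cheap to control. Let $\Lambda'$ be Hermitian with distinct eigenvalues and the Fourier basis as eigenvectors. Take $K=\epsilon\operatorname{diag}(\Lambda',(\Lambda')^\#)-M$ with $\epsilon>0$. The closed loop is passive and has no dark mode, so it is stable with $X_0=I$. Its cost tends to $(1+5\rho/4)n$ as $\epsilon\to0$.

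With the two uncertainty bounds used in the example of [3], formula (1) and Remark 1 give the following values.

| Uncertainty | Optimal guaranteed cost |
|---|---|
| None | at most $(1+5\rho/4)n$ |
| $0\le\Delta\le2I$ (Popov class, $\gamma=2$) | $(4/3+o(1))\rho n^3$ |
| $-2I\le\Delta\le2I$ (small gain class, $\gamma=1$) | $(16/3+o(1))\rho n^3$ |

Uncertainty changes the growth of the cost from linear to cubic, and no fixed increase in $\kappa$ changes the leading term. The factor of four between the last two rows comes from the uncertainty sets themselves. Connecting a fixed number $m$ of the modes to separate fields divides both leading terms by $m^2$.

## VII. CONCLUSION

For bounded plants with a fixed number of fields and uncertainty on all modes, no constant quadratic controller Hamiltonian can improve on the leading term in (1). Under Assumption 2, a frequency comb attains it. This identifies the asymptotic limit of all refinements of the small gain and Popov designs within that controller class. Time-varying controllers, controllers with additional modes, and the sharp constant for couplings that violate Assumption 2 are not treated here.

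## REFERENCES

[1] I. R. Petersen, V. Ugrinovskii and M. R. James, "Robust stability of uncertain linear quantum systems," *Phil. Trans. R. Soc. A*, vol. 370, 2012.

[2] M. R. James, I. R. Petersen and V. Ugrinovskii, "A Popov stability condition for uncertain linear quantum systems," *Proc. American Control Conference*, 2013.

[3] C. Xiang, I. R. Petersen and D. Dong, "Performance analysis and coherent guaranteed cost control for uncertain quantum systems using small gain and Popov methods," arXiv:1508.06377.

[4] C. Xiang, I. R. Petersen and D. Dong, "Performance analysis and coherent guaranteed cost control for uncertain quantum systems," arXiv:1404.3884.

[5] Y. Pan, D. Dong and I. R. Petersen, "Dark modes of quantum linear systems," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[6] C. Genes, D. Vitali and P. Tombesi, "Simultaneous cooling and entanglement of mechanical modes of a micromirror in an optical cavity," *New J. Phys.*, vol. 10, 2008.

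[7] M. Darvishi and B. M. Rodríguez-Lara, "Limits to simultaneous mechanical cooling through a single optical mode," arXiv:2612.04807.

[8] Ł. Rudnicki and C. Gneiting, "Stabilizable Gaussian states," arXiv:1804.01315.

[9] M. V. Churilov, "Sharp passive broadband limits for multiresonator quantum memories," arXiv:2607.10704.

[10] H. Crauel, T. Damm and A. Ilchmann, "Stabilization of linear systems by rotation," *J. Differential Equations*, vol. 234, 2007.

[11] R. Alam, S. Bora, M. Karow, V. Mehrmann and J. Moro, "Perturbation theory for Hamiltonian matrices and the distance to bounded-realness," *SIAM J. Matrix Anal. Appl.*, vol. 32, 2011.

[12] I. Gohberg, P. Lancaster and L. Rodman, *Indefinite Linear Algebra and Applications*, Birkhäuser, 2005.

[13] M. Demuth, M. Hansmann and G. Katriel, "On the discrete spectrum of non-selfadjoint operators," *J. Funct. Anal.*, vol. 257, 2009.

[14] M. G. Krein, "The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications. I," *Mat. Sbornik*, vol. 20, 1947.
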